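# Exact Conditions for Identifying Compositional Sequential Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the compositional model of Yu, Koukorinis, Colombo, Zhu and Silva, each intervention multiplies the $r$ latent coefficients of a unit by a lag-dependent vector. Their identification theorem requires $r$ untreated steps for every unit. It also requires that each intervention be given to $r$ units at once and then left undisturbed. We replace these requirements by a condition that is necessary and sufficient for almost sure identification of generic parameters, in both of their effect families. For time-bounded effects, we obtain a polynomial-time test that is valid at all nonzero parameter values. When effects are known to be positive, the test also determines exactly which unseen sequences can be predicted. As consequences, we give designs of the shortest possible duration in which no unit is ever observed untreated, and show that a single unit suffices for exponentially decaying effects.

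## 1 Contribution

A panel of treated units contains only a few of the possible sequences of interventions, so predicting the others requires a model of how effects combine. Yu et al. [1] propose a multiplicative model with $r$ latent coordinates. Their Theorem 1 identifies its parameters under three requirements:

- every unit begins with at least $r$ idle steps;
- each intervention level is given at a common time to at least $r$ units, which then stay idle while its effect unfolds;
- the feature matrices of these periods have full rank.

**Scope.** We determine *exactly which treatment schedules identify the model*. Schedules may be staggered, effects may overlap, observations may be missing, and there need be no untreated period. As in [1], the basis functions and the conditional means at the realized histories are known, and sequential ignorability holds.

**Challenge.** The requirements of [1] reduce the problem to successive linear regressions. A general schedule gives a polynomial system instead, whose real solutions need not be unique even when its Jacobian has full rank. It is known that one spare equation can remove such ambiguity [2, 3]. The difficulty lies in subsystems with exactly as many equations as unknowns, which occur already in the smallest designs of [1]. We show that a minimal such subsystem must be linear: any curvature creates a second real solution for a set of features of positive measure.

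**Problem statement.** Unit $n\le N$ has covariates $z_n$, readings $x_n^t$ and categorical actions $d_n^t$, with $0$ denoting the idle action. A *cell* is a pair $e=(n,t)$. A *design* consists of the action sequences and the finite set $E$ of cells whose conditional means are known. We ask which designs determine all unit coefficients and all effects.

Section 2 gives the criterion. Section 3 gives the algorithm and the consequences for design, and Section 4 discusses related work. All proofs are in Appendix B.

## 2 A Complete Criterion for Intervention Composition

The model of [1] is

$$
\mathbb E[X_n^t\mid x_n^{1:t-1},z_n,\mathrm{do}(d_n^{1:t})]=\sum_{l=1}^r\phi_l(x_n^{1:t-1},z_n)\,\beta_{nl}\prod_{s\le t}\psi_l(d_n^s,t-s),
\tag{1}
$$

with $\psi_l(0,\cdot)=1$. We take $r\ge2$ throughout. For $r=1$, a conditional mean with a nonzero feature simply reveals the product that multiplies that feature.

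**Effect families.** A *time-bounded* level has $\psi_l(d,j)=w_{dl,\min(j,k_d-1)}$, with $k_d$ free parameters for each $l$. A *time-unbounded* level has $\psi_l(d,j)=w_{2dl}\gamma_{dl}^{\,j}+w_{3dl}$, with $0<\gamma_{dl}<1$ and $k_d=3$. Both kinds may occur in one design.

Collect the unit and effect parameters of coordinate $l$ in $\theta_l\in\Theta\subseteq\mathbb R^p$, where $p=N+\sum_dk_d$. Write $\phi_e\in\mathbb R^r$ for the realized features of cell $e$. Then (1) equals $\sum_l\phi_{el}f_e(\theta_l)$ for a polynomial $f_e$ that does not depend on $l$. Theorem 1 uses only that $\Theta$ is open and semialgebraic, and that $\Theta$ and the $f_e$ are defined over $\mathbb Q$.

Let $\theta=(\theta_1,\dots,\theta_r)$ be the true parameter. For a candidate $\theta'\in\Theta^r$, put $\Delta_e(\theta')=(f_e(\theta_l')-f_e(\theta_l))_{l\le r}$. The candidate is a *solution* if

$$
\phi_e^{\mathsf T}\Delta_e(\theta')=0\qquad\text{for all }e\in E.
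\tag{2}
$$

It *agrees* on $e$ if $\Delta_e(\theta')=0$. We say that $\theta$ is *identified* if it is the only solution.

### 2.1 Data Assumptions

One condition on the features takes the place of the rank conditions of [1].

**Assumption 1.** *The cells can be ordered so that, almost surely, the conditional law of each $\phi_e$ given the earlier feature vectors assigns probability zero to every hyperplane through the origin.*

This allows feedback from scalar outcomes. Order the cells by time and then by unit, and let each history begin with an initial reading. Suppose that each reading has a conditional density given the covariates and the earlier readings. Suppose also that the $r$ basis functions are analytic and linearly independent in the latest reading, for each value of their other arguments. Every nontrivial combination of them then has countably many zeros in that reading, so Assumption 1 holds.

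Independent Gaussian features also satisfy the assumption. They arise in (1) when the basis reads a fresh block of a Gaussian $z_n$ at each step.

### 2.2 Identification

For $F\subseteq E$, let $f_F=(f_e)_{e\in F}$, and let $\rho(F)$ be the maximal rank of its Jacobian on $\Theta$. Put $\rho(F\mid A)=\rho(A\cup F)-\rho(A)$. This counts the unknowns per coordinate that $F$ involves once the values on $A$ are fixed. Define the *fibre*

$$
\mathcal F_l(A)=\{\vartheta\in\Theta:f_A(\vartheta)=f_A(\theta_l)\}.
$$

Its finitely many connected components are its *branches*. A nonempty set $F\subseteq E\setminus A$ is

- *overdetermined over $A$* if $|F|>r\,\rho(F\mid A)$;
- *linear on the branches $Y_1,\dots,Y_r$* if $\sum_l\dim\operatorname{span}\{f_F(\vartheta)-f_F(\theta_l):\vartheta\in Y_l\}\le|F|$.

We call $\theta$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every $\theta$ is generic.

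**Theorem 1.** *For any design and any generic $\theta$, the following are equivalent.*

**(a)** *$\theta$ is identified almost surely under every feature process satisfying Assumption 1.*

**(b)** *$\theta$ is identified for Lebesgue-almost every feature array.*

**(c)** *Both of these conditions hold:*

- **(C1)** *$\mathcal F_l(E)=\{\theta_l\}$ for every $l$.*
- **(C2)** *For every $A\subsetneq E$ and every choice of branches $Y_l$ of $\mathcal F_l(A)$, some nonempty $F\subseteq E\setminus A$ is overdetermined over $A$ or linear on $Y_1,\dots,Y_r$.*

**Interpretation.** Neither condition involves the features. Condition (C1) says that the design would work with a single latent coordinate. Condition (C2) says that the $r$ coordinates can be separated, and that a spare equation and a linear system are the only two means of doing so. The proof in [1] uses only the second. If (c) fails, identification fails with positive probability under every feature law with a positive density.

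Up to one equation, (C2) is a count.

**Corollary 1.** *Let $\theta$ be generic and satisfy (C1). The inequalities $|E\setminus A|\ge r(p-\rho(A))$, for all $A\subsetneq E$, are necessary for (a). If they are all strict, they are sufficient.*

**Notes.** Actions may be chosen adaptively from finitely many levels, provided the features of the whole panel satisfy Assumption 1. There are then finitely many possible designs, so our sufficiency statements hold almost surely for the one realized.

## 3 Algorithm and Consequences for Design

Call $\theta$ *non-null* if all $\beta_{nl}$, all values $\psi_l(d,j)$ and all amplitudes $w_{2dl}$ are nonzero. The sufficiency results of this section need only this condition.

### 3.1 Algorithm: Time-Bounded Effects

If all levels are time-bounded, then $f_e(\vartheta)=\vartheta^{a_e}$ is a monomial. The vector $a_e\in\mathbb N^p$ records the unit and the effect parameters active in $e$, and $\rho(F)$ is the rank of $\{a_e:e\in F\}$. Write $\langle C\rangle$ for the rational span of $\{a_e:e\in C\}$. Starting from $C=\emptyset$, run two phases.

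1. While some set is overdetermined over $C$, add an inclusion-minimal such set to $C$. When none remains, put $B=C$.
2. While there are $r$ cells outside $C$ whose vectors $a_e$ are congruent modulo $\langle C\rangle$, add all of them to $C$ and one of them to $B$.

**Theorem 2.** *Let all levels be time-bounded and let $\theta$ be non-null. The procedure runs in polynomial time, and any output $(C,B)$ has the following properties.*

**(i)** *Let $\Theta=\mathbb R^p$. Statements (a) and (b) are each equivalent to $\{a_e:e\in B\}$ having rank $p$ modulo $2$.*

**(ii)** *Let the effects be known to be positive, so that $\Theta=\mathbb R^N\times(0,\infty)^{p-N}$, and let $a\in\mathbb N^p$. If $a\in\langle C\rangle$, then under Assumption 1 all solutions almost surely give the same vector $(\theta_l^a)_{l\le r}$. If $a\notin\langle C\rangle$, this fails on a set of feature arrays of positive measure.*

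The coefficients of (1) under any hypothetical action sequence have the form $(\theta_l^a)_l$. Part (ii) therefore decides which of these conditional mean models are identified, even when some parameters are not.

### 3.2 Short Panels and Single Units

The next result covers both effect families and their mixtures. Let $\bar k=\max_dk_d$.

**Corollary 2.** *Let $\theta$ be non-null and let Assumption 1 hold. Suppose that all units are observed at times $1,\dots,T$, and that each action sequence in use is shared by at least $M$ units, where $MT>r(M+T-1)$. Then $\theta$ is almost surely identified if and only if (C1) holds.*

*In particular, suppose there are at least two levels. For each level $d$, assign $r^2+1$ units to $(d,0,0,\dots)$ and $r^2+1$ units to $(d',d,0,\dots)$, for some other level $d'$. This design identifies $\theta$ almost surely with*

$$T=\max(r+1,\bar k).$$

*No design with a shorter horizon satisfies (a) at a generic $\theta$.*

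Here every unit is treated from the first step onward. A burn-in followed by one step for each effect parameter takes $r+\bar k$ steps.

**Corollary 3.** *Let all levels be time-unbounded, let $\theta$ be non-null, and let Assumption 1 hold. Let a single unit be observed idle for $r$ steps and then receive each level once. Let each level be observed at lags $0,\dots,3r$ before the next is given. Then $\theta$ is almost surely identified. If the final observation is removed, (a) fails for every generic $\theta$.*

## 4 Further Related Work

Latent factor models for treatment sequences and combinations are studied in [4, 5], under structural assumptions different from (1). The need for more periods than unit-specific coefficients is familiar from random-coefficient panels [6]. We know of no earlier necessary and sufficient condition for (1).

Gesmundo, Grosdos and Uschmajew [2], extending [7], identify a point of a variety $X$ from $\dim X+1$ generic measurements drawn from one nondegenerate irreducible family. Our Lemma 1 adapts their cutting argument. Uniform recovery from $2\dim X+1$ analytic measurements is treated in [8]. In our setting each cell sees a different part of the parameter, so a total count is not enough. Matroid union gives necessary conditions for related sums of polynomial maps in [9].

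The closest algebraic results are Monin's reduction of overdetermined systems to an essential subsystem [3], and Esterov and Gusev's polynomial-time classification of generic sparse systems with one complex root [10]. The two phases in Section 3.1 follow the pattern of these results, which together address the analogue of Theorem 2(i) for generic complex coefficients and complex roots. They do not decide real uniqueness, since further complex roots need not give a further real one. The classification in [10] also needs an independent coefficient for each monomial, which excludes time-unbounded effects.

Our necessity proof instead constructs a real fold. It uses the logarithmic Gauss map [11] and the linearity of Gauss fibres [12]. The link between degeneracy of such maps and torus symmetry appears in [13].

## 5 Conclusion

**Findings.** Identification in (1) does not require burn-in, simultaneous treatment or isolated interventions. It requires exactly that the one-coordinate model be identified and that the coordinates be separable by spare equations or linear systems.

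**Limitations.** Our statements hold almost surely, whereas [1] imposes rank conditions on the realized features. Necessity refers to unrestricted features, so a particular basis might identify a design that fails (C2). We do not address unknown bases or estimation from noisy readings.

**Future work.** It remains open whether (C1) and (C2) can be tested in polynomial time for time-unbounded effects.

## Appendix A: General Background

**Semialgebraic sets [14].** A semialgebraic set is a finite union of connected analytic manifolds. Its dimension does not increase under closure or under semialgebraic maps. By Tarski–Seidenberg, a first-order property defined over $\mathbb Q$ is described by the signs of finitely many rational polynomials. This gives the following principle.

**(T)** If such a property holds at a generic point, it holds on a neighbourhood of that point.

**Rado's theorem [15].** Subspaces $U_1,\dots,U_m$ contain linearly independent vectors $u_i\in U_i$ if and only if $\dim\sum_{i\in G}U_i\ge|G|$ for every $G$. In that case almost every choice is independent.

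**Matroid union and intersection [16].** Let $\mathcal M$ be a matroid on $F$ with rank function $\varrho$. The unions of $s$ independent sets form a matroid with rank function

$$G\mapsto\min_{H\subseteq G}\big(|G\setminus H|+s\varrho(H)\big),$$

and Edmonds' partition algorithm tests independence in it in polynomial time. The convex hull of the indicators of the bases of $\mathcal M$ is

$$P(\mathcal M)=\{x:x(F)=\varrho(F),\ x(G)\le\varrho(G)\text{ for all }G\},$$

where $x(G)=\sum_{e\in G}x_e$. By Edmonds' intersection theorem, the convex hull of the common bases of two matroids is the intersection of their base polytopes.

## Appendix B: Proofs

### B.1 Counting

**Lemma 1.** *Let $W\subseteq(\mathbb R^r\setminus\{0\})^F$ be a fixed semialgebraic set with $\dim W<|F|$. Under Assumption 1, almost surely no $\delta\in W$ satisfies $\phi_e^{\mathsf T}\delta_e=0$ for all $e\in F$.*

**Proof.** Impose the equations in the order given by Assumption 1. The set surviving before equation $e$ is semialgebraic and is determined by earlier features. Split it into finitely many connected analytic manifolds, and pick one point in each. With conditional probability one, none of these points satisfies equation $e$. The equation is then a nonzero analytic condition on each manifold, so it lowers the dimension of a nonempty surviving set. The event that the dimension drops is semialgebraic in the features, hence measurable. After $|F|$ equations the set is empty. $\Box$

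Call $\vartheta\in\Theta$ *regular* if the Jacobian of every $f_F$ has rank $\rho(F)$ there. The other points lie in a proper algebraic set defined over $\mathbb Q$. A tuple is regular if all its members are.

**Lemma 2.** *Suppose that $\theta$ is generic, or that the $f_e$ are monomials and $\theta$ has no zero entry. Then each $\mathcal F_l(A)$ is an analytic manifold of dimension $p-\rho(A)$ in which regular points are dense, and*

$$\dim f_F(\mathcal F_l(A))\le\rho(F\mid A).\tag{3}$$

*Under Assumption 1, almost surely every solution has the property that no set is overdetermined over its agreement set.*

**Proof.** In the monomial case, the coordinates occurring in $f_A$ are nonzero on the fibre, and $f_A$ has constant rank wherever they are nonzero. The other coordinates are unconstrained, and every point without zero entries is regular. This gives the first assertion.

In the generic case, choose $A'\subseteq A$ with $|A'|=\rho(A')=\rho(A)$. Consider the values of $f_{A'}$ that are critical, or whose preimage meets the non-regular set in dimension at least $p-|A'|$. By Sard's theorem and the fibre dimension formula, they form a semialgebraic set with empty interior, defined over $\mathbb Q$. Since $f_{A'}$ is open near $\theta_l$, (T) shows that $f_{A'}(\theta_l)$ is not such a value. Its preimage is therefore a manifold with dense regular points. The derivative of $f_A$ along this manifold vanishes at regular points, hence everywhere. So $\mathcal F_l(A)$ is a union of its components.

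On the regular part of the fibre, $f_F$ has constant rank $\rho(F\mid A)$. Taking closures gives (3). Finally, suppose a solution has agreement set $A$ and $F$ is overdetermined over $A$. Then $(\Delta_e)_{e\in F}$ has no zero row and lies in a fixed set of dimension at most $r\rho(F\mid A)<|F|$. Apply Lemma 1 to the finitely many pairs $(A,F)$. $\Box$

### B.2 Curvature Creates a Second Solution

Call $C$ *reduced* if no set is overdetermined over it. For reduced $C$, a nonempty $F\subseteq E\setminus C$ is *tight* if $|F|=r\rho(F\mid C)$. A *block* is an inclusion-minimal tight set. If $F$ is tight, then $C\cup F$ is again reduced, because for $G$ disjoint from $C\cup F$,

$$
|G|-r\rho(G\mid C\cup F)=|F\cup G|-r\rho(F\cup G\mid C).
\tag{4}
$$

Near a regular point $\vartheta$, the map $f_F$ sends the level set of $f_C$ onto a manifold $\mathcal Z(\vartheta)\subseteq\mathbb R^F$ of dimension $\rho(F\mid C)$. Let $V(\vartheta)$ be its tangent space at $f_F(\vartheta)$. Its second fundamental form is the quadratic map $Q:V(\vartheta)\to V(\vartheta)^\perp$ that sends the velocity of a curve in $\mathcal Z(\vartheta)$ to the normal part of its acceleration. We say that $F$ is *curved at* $\vartheta$ if $Q\ne0$.

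**Lemma 3.** *Let $\theta$ be regular, $C$ reduced, and $F$ a block over $C$ that is curved at $\theta_1$. For a set of feature arrays of positive measure, (2) has a solution that agrees on $C$ but not on all of $F$.*

**Proof.** Write $\varrho=\rho(\cdot\mid C)$, $k=\varrho(F)$ and $m=|F|=rk$. By minimality,

$$r\varrho(G)\ge|G|+1\qquad(\emptyset\ne G\subsetneq F).\tag{5}$$

Let $\mathcal Z_l,V_l,Q_l$ be the objects above at $\theta_l$, and put $V=\prod_lV_l$. For an $F\times r$ array $v$, write $v_e$ for a row and $v^{(l)}$ for a column. Products $\odot$, quotients, exponentials and logarithms of vectors are entrywise. The linearization of the equations in $F$ is

$$\Phi:V\to\mathbb R^F,\qquad \Phi v=\sum_l\phi^{(l)}\odot v^{(l)}.$$

Its determinant $J(\phi)$ is linear in each $\phi_e$. Row $e$ of $\Phi$ ranges over a subspace $U_e\subseteq V^*$, and $\dim\sum_{e\in G}U_e=r\varrho(G)$. Rado's theorem gives $J\not\equiv0$.

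*Step 1: good singular arrays.* By (5), Rado's condition still holds when $U_e$ is replaced by a second copy of any $U_{e'}$. So for almost every $(\phi_{e'})_{e'\ne e}$, the rows other than $e$ have a one-dimensional kernel, spanned by an array $v$ with no zero row.

Consider the family of arrays $\phi_e=S_ev_e$, where $v\in V$ and the $S_e$ are skew-symmetric $r\times r$ matrices. The polynomial $J$ vanishes on this family. If $v_e\ne0$, then $S_ev_e$ ranges over all of $v_e^\perp$. Hence the rows chosen in the previous paragraph, completed by any $\phi_e\perp v_e$, belong to the family.

Suppose that a polynomial $R$ is linear in each $\phi_e$ and vanishes on the family. For almost all values of the other rows, $R$ and $J$ are linear forms in $\phi_e$ that vanish on the same hyperplane $v_e^\perp$. So $R/J$ does not depend on $\phi_e$. This holds for every $e$, and thus $R/J$ is constant. In particular, no nonempty proper sub-sum of the terms of $J$ vanishes on the whole family.

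The family is parametrized polynomially by a vector space. Almost every member is therefore *good*, meaning that $J(\phi)=0$ and:

- any $m-1$ rows of $\Phi$ are independent, so that its right and left kernels are lines, spanned by $v$ and $y$, and $y$ has no zero entry;
- $\phi$ and $v$ have no zero entry;
- no nonempty proper sub-sum of the terms of $J$ vanishes at $\phi$.

The second property uses $r\ge2$ and $\varrho(\{e\})=1$. Goodness is an open condition within $\{J=0\}$.

*Step 2: no scaling direction except the constant one.* Let $\phi$ be good and $\lambda\in\mathbb R^F$. Suppose that $J$ remains zero when $\phi^{(1)}$ is replaced by $\exp(s\lambda)\odot\phi^{(1)}$, for all small $s$. We claim that $\lambda\in\mathbb R\mathbf 1$.

Let $\mathcal M$ be the matroid on $F$ with rank function $\varrho$. By Laplace expansion, the terms of $J$ correspond to the ordered partitions $(B_1,\dots,B_r)$ of $F$ into bases of $\mathcal M$. The substitution multiplies such a term by $\exp(s\lambda(B_1))$. Exponentials with distinct rates are linearly independent, so goodness forces $\lambda(B_1)$ to be the same for all these partitions.

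The possible sets $B_1$ are the common bases of $\mathcal M$ and the dual of its $(r-1)$-fold union $\mathcal M'$. Their convex hull is $\{x\in P(\mathcal M):\mathbf 1-x\in P(\mathcal M')\}$. The point $\mathbf 1/r$ satisfies strictly every inequality indexed by a nonempty proper $G$. Indeed, (5) gives

$$\varrho(G)>|G|/r,\qquad \min_{H\subseteq G}\big(|G\setminus H|+(r-1)\varrho(H)\big)>(1-1/r)|G|.$$

The hull thus has full dimension in the hyperplane $x(F)=k$, which proves the claim.

*Step 3: detecting the curvature.* Fix a good array, and hold its columns $l\ge2$ fixed. Let $L=\sum_{l\ge2}\phi^{(l)}\odot V_l$. It contains $\phi^{(1)}\odot v^{(1)}$. For $(\xi,u)\in V_1\times L$ near $(v^{(1)},\phi^{(1)}\odot v^{(1)})$, take $u/\xi$ as the first column. The resulting array is singular, hence good, and its kernel vector has first column $\xi$. Let $y$ span its left kernel, and put $\nu=y\odot u/\xi\in V_1^\perp$.

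The derivative of $(\xi,u)\mapsto\log|u/\xi|$ has image

$$u^{-1}\odot\big(L+(u/\xi)\odot V_1\big)=u^{-1}\odot y^\perp=(\xi\odot\nu)^\perp.$$

So this map is locally a submersion onto a hypersurface $\mathcal H\subseteq\mathbb R^F$ with normal direction $\xi\odot\nu$.

Restrict to an open part of $\mathcal H$ where the unit normal $\mathbf n$ has constant rank $\mu$. The local fibres of $\mathbf n$ are open subsets of affine spaces, by the following classical argument. The function $h(x)=\mathbf n(x)^{\mathsf T}x$ satisfies $dh=x^{\mathsf T}d\mathbf n$, so $\mathbf n$ and $h$ are locally functions of the same $\mu$ coordinates. A fibre has dimension $m-1-\mu$, and it satisfies the $\mu+1$ independent linear equations $\mathbf n^{\mathsf T}x=h$ and $(\partial_i\mathbf n)^{\mathsf T}x=\partial_ih$.

By Step 2, every segment in $\mathcal H$ is parallel to $\mathbf 1$. Therefore $\mu\ge m-2$. The normal direction is a function of

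$$([\xi],[\nu])\in\mathbb P(V_1)\times\mathbb P(V_1^\perp),$$

and this space has dimension exactly $m-2$. The attainable pairs $([\xi],[\nu])$ thus contain an open set. Since $Q_1\ne0$, some good array has $\nu^{\mathsf T}Q_1(\xi)\ne0$.

*Step 4: the fold.* For that array, consider

$$\kappa=\sum_l(y\odot\phi^{(l)})^{\mathsf T}Q_l(v^{(l)}).$$

Its first term is nonzero. For $l\ge2$, multiply $\phi^{(l)}$ by $\tau$ and divide $v^{(l)}$ by $\tau$. This preserves $y$ and the rank properties, and divides the other terms by $\tau$. A large $\tau$ gives an array $\phi^*$ with $\kappa\ne0$.

Fix $e_0\in F$. For $\phi$ near $\phi^*$, the equations in $F\setminus\{e_0\}$ cut $\prod_l\mathcal Z_l$ in a smooth curve $\zeta(s;\phi)$. Parametrize it analytically in $(s,\phi)$, with $\zeta(0;\phi)$ the true point and $\partial_s\zeta(0;\phi^*)=v$. Along this curve the left side of equation $e_0$ has the form $s\,g(s;\phi)$, and $g(0;\phi)=0$ exactly when $J(\phi)=0$.

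At $\phi^*$, sum the equations with weights $y$ and differentiate twice in $s$. Since $y\odot\phi^{*(l)}\perp V_l$, this gives

$$2y_{e_0}\,\partial_sg(0;\phi^*)=\kappa\ne0.$$

By the implicit function theorem, $g$ has a root $s(\phi)$ that tends to $0$ as $\phi\to\phi^*$. The root is nonzero whenever $J(\phi)\ne0$. For almost every $\phi$ near $\phi^*$, the point $\zeta'(\phi)=\zeta(s(\phi);\phi)$ is therefore a second solution of the equations in $F$.

*Step 5: the remaining cells.* Put $D=E\setminus(C\cup F)$. Since $C\cup F$ is reduced, Rado's theorem gives features $\phi_D^*$ whose equations have independent gradients at $\theta$ along $\prod_l\mathcal F_l(C\cup F)$. For these features, the map

$$\theta'\mapsto\big((f_F(\theta'_l))_l,\ (\phi_e^{\mathsf T}\Delta_e(\theta'))_{e\in D}\big)$$

is a submersion at $\theta$ from $\prod_l\mathcal F_l(C)$ to $\prod_l\mathcal Z_l\times\mathbb R^D$. By the implicit function theorem, it attains $(\zeta'(\phi),0)$ whenever the features on $F\cup D$ are near $(\phi^*,\phi_D^*)$. The features on $C$ are arbitrary. $\Box$

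### B.3 Theorem 1 and Corollary 1

**Proof of (c) ⇒ (a).** Let $\theta'\ne\theta$ be a solution, with agreement set $A$. By (C1), $A\ne E$. Apply (C2) to the branches containing the $\theta'_l$. Lemma 2 almost surely excludes an overdetermined $F$. If $F$ is linear, then $(\Delta_e)_{e\in F}$ has no zero row and lies in a fixed linear space of dimension at most $|F|$. The equations are homogeneous in $\Delta$, so we may apply Lemma 1 within the unit sphere of that space. There are finitely many choices of $A$, branches and $F$. $\Box$

**Proof of (a) ⇒ (b).** Take independent Gaussian features. $\Box$

**Proof of (b) ⇒ (c).** Every member of $\prod_l\mathcal F_l(E)$ is a solution. So (C1) holds, and $\rho(E)=p$. Statement (b) says that a semialgebraic set of features has empty interior, which is a first-order property of $\theta$. By (T), it holds throughout a neighbourhood $\mathcal O$ of $\theta$, which we take to consist of regular tuples.

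Suppose that (C2) fails for $A$ and $Y=\prod_lY_l$. Then $A$ is reduced and no set is linear on $Y$.

*Step 1: a chain of blocks.* By Rado's theorem, for almost every $\phi$ the equations in $E\setminus A$ have independent gradients at $\theta$ along $\prod_l\mathcal F_l(A)$. Uniqueness then forces $E\setminus A$ to be tight. By (4), there is a chain of reduced sets

$$A=C_0\subset C_1\subset\dots\subset C_h=E$$

in which each $F_j=C_j\setminus C_{j-1}$ is a block over $C_{j-1}$. Let $k_j=\rho(F_j\mid C_{j-1})$, and write $\mathcal Z_j(\vartheta)$ and $V_j(\vartheta)$ for the manifold and tangent space of this block.

Choose $K\subseteq E$ so that $K\cap C_j$ is a $\rho$-basis of $C_j$ for every $j$. The map $f_K$ gives local coordinates at every regular point. In these coordinates, $f_{C_j}$ depends only on the entries indexed by $K\cap C_j$. All partial derivatives of the $f_e$ are rational functions of $\vartheta$ with no poles at regular points.

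*Step 2: every block is flat.* By Lemma 3, no $F_j$ is curved at the first member of any tuple in $\mathcal O$. The second derivatives of $f_{F_j}$ in the coordinates $K\cap F_j$ therefore vanish on an open set. Being rational, they vanish identically. So for every regular $\vartheta$, the manifold $\mathcal Z_j(\vartheta)$ is an open piece of the affine space $f_{F_j}(\vartheta)+V_j(\vartheta)$.

*Step 3: moving the true value off these spaces.* Define the possibly empty affine spaces

$$P_{jl}=\bigcap_{\vartheta\in Y_l\text{ regular}}\big(f_{F_j}(\vartheta)+V_j(\vartheta)\big).$$

We claim that after a small move of $\theta$ within $\mathcal O\cap\prod_l\mathcal F_l(A)$,

$$\text{for every }j\text{ there is an }l\text{ with }f_{F_j}(\theta_l)\notin P_{jl}.\tag{6}$$

Fix $j$. If every $P_{jl}$ has dimension $k_j$, then $f_{F_j}(Y_l)\subseteq P_{jl}$ by density of the regular points. Were $f_{F_j}(\theta_l)\in P_{jl}$ for all $l$, the set $F_j$ would be linear on $Y$. So in this case the requirement for $j$ holds at $\theta$ and nearby.

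Otherwise some $P_{jl}$ has dimension below $k_j$. Near $\theta_l$, the map $f_{F_j}$ has constant rank $\rho(F_j\mid A)\ge k_j$ on $\mathcal F_l(A)$. The preimage of $P_{jl}$ is therefore closed and nowhere dense there. This proves the claim. The move preserves (b), the fibres over $A$, and $Y$.

*Step 4: a nonsingular solution for one block.* Fix $j$ and a regular $\theta'\in Y$. Put $V=\prod_lV_j(\theta'_l)$ and $\delta=(\Delta_e(\theta'))_{e\in F_j}$. By (6), $\delta\notin V$. Let $J$ be the block determinant on $V$, as in Lemma 3.

For almost every $\phi$ we have $J(\phi)\ne0$, so the block equations have a unique solution $\delta^*\in\delta+V$. It is nonzero. Suppose that its set $G$ of zero rows is nonempty. Its other rows then lie in a fixed affine space of dimension

$$|F_j|-r\rho(G\mid C_{j-1})<|F_j\setminus G|,$$

where the inequality is (5). Lemma 1 excludes this for almost every $\phi$.

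We may thus write $\phi_e=S_e\delta_e^*$ with skew-symmetric $S_e$. Hence $J((S_e\delta'_e)_e)$ is a nonzero polynomial in $S$ and $\delta'\in\delta+V$. By Step 2, moving $\theta'$ within its level set of $f_{C_{j-1}}$ makes $\delta'$ cover an open subset of $\delta+V$, while $V$ stays fixed. So for some regular $\theta'\in Y$ and some $S$, the block determinant is nonzero at the features $\phi_e=S_e\Delta_e(\theta')$.

*Step 5: all blocks together.* In the coordinates $f_K$, each of these determinants is a rational function of $(\theta',S)$. Since $Y$ is a connected analytic manifold, each is nonzero on a dense open set of pairs $(\theta',S)$. Choose a pair in all of these sets, with $\theta'$ regular, and put $\phi_e=S_e\Delta_e(\theta')$ for $e\notin A$.

Then $\theta'$ solves (2), and $\theta'\ne\theta$ by (6). The Jacobian on $Y$ of the equations in $E\setminus A$ is block triangular with nonsingular diagonal blocks. The solution therefore persists for an open set of feature arrays, contradicting (b). $\Box$

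**Proof of Corollary 1.** Condition (C1) gives $\rho(E)=p$. The strict inequalities then give (C2) with $F=E\setminus A$. For necessity, let $A^*$ maximize $|A|-r\rho(A)$. It is reduced, so by Step 1 the set $E\setminus A^*$ is empty or tight. Hence $E$ is also a maximizer, which is the stated system of inequalities. $\Box$

### B.4 Theorem 2

**Proof.** The minimal overdetermined sets are the circuits of the $r$-fold union of the matroid with rank function $\rho(\cdot\mid C)$. Matroid partition finds one in polynomial time, and Phase 2 needs only Gaussian elimination. The set $C$ is reduced after Phase 1. Each step of Phase 2 therefore raises the rank by exactly one and adds a tight set, so $C$ stays reduced.

Replace $\theta'_l$ by $\theta'_l/\theta_l$ and $\phi_{el}$ by $\phi_{el}f_e(\theta_l)$. This preserves $\Theta$, null sets and Assumption 1. We may thus assume that $\theta_l=\mathbf 1$ for all $l$.

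*Sufficiency.* We show by induction that, almost surely, every solution agrees on the current set $C$.

Let Phase 1 add $F$. Suppose that a solution has agreement set $A\supseteq C$ and that $G=F\cap A\ne F$. By minimality of $F$ and submodularity,

$$|F\setminus G|>r\rho(F\mid C)-r\rho(G\mid C)\ge r\rho(F\setminus G\mid A).$$

Lemma 2 almost surely excludes this.

For Phase 2 we use the following fact, valid at each of its stages, including the last:

$$\vartheta^a=1\quad\text{for all }\vartheta\in\mathcal F_l(C)\text{ and }a\in\mathbb Z^p\cap\langle C\rangle.\tag{7}$$

To prove it, note that $a$ involves only coordinates occurring in $f_C$, which are nonzero. Some positive multiple of $a$ is an integer combination of the $a_e$ with $e\in C$, so $\vartheta^a=\pm1$.

In case (ii), all the coordinates involved are positive, since each $f_e$ contains exactly one unit coefficient, to the first power. This gives (7).

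In case (i), assume that the final $B$ has rank $p$ modulo $2$. The rational rank of $B$ minus its rank modulo $2$ is nonnegative, never decreases during Phase 2, and ends at zero. So it is always zero. At each stage, $B$ therefore contains a basis of $\langle C\rangle$ with an odd maximal minor. By Cramer's rule the multiple of $a$ can be taken odd, which gives (7).

By (7), the vectors $\Delta_e$ coincide on the $r$ cells added in a step of Phase 2. Their common value is orthogonal to $r$ feature vectors that are almost surely independent, so it is zero. This completes the induction. At the last stage, (7) gives sufficiency in both (i) and (ii).

*Every block over the final $C$ is curved.* Let $F$ be such a block. Near $\mathbf 1$ we have $\mathcal Z(\mathbf 1)=\exp V$, where

$$V=\{(a_e^{\mathsf T}x)_{e\in F}:x\perp\langle C\rangle\}.$$

If $F$ is not curved at $\mathbf 1$, then $V$ is closed under entrywise squares, and hence under products. A subalgebra of $\mathbb R^F$ is spanned by the indicators of disjoint sets. Here there are $k=\rho(F\mid C)$ such sets. Each has rank one over $C$, and they cover $F$ because no cell of $F$ has rank zero.

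If $k\ge2$, then by (5) each set has fewer than $r$ cells, contradicting $|F|=rk$. So $V=\mathbb R\mathbf 1$, and $F$ consists of $r$ cells that are congruent modulo $\langle C\rangle$. Phase 2 would then not have stopped.

*Necessity in (ii).* Let $a\notin\langle C\rangle$, and regard $\vartheta^a$ as the polynomial of an extra cell $q$.

Suppose first that no tight $G\subseteq E\setminus C$ has $a\in\langle C\cup G\rangle$. Then $C$ is still reduced in $E\cup\{q\}$. By Rado's theorem, for almost all features the equations outside $C$, including that of $q$, have independent gradients at $\theta$ along $\prod_l\mathcal F_l(C)$. Thus $\Delta_q$ is not constant on the solutions of (2).

Otherwise take an inclusion-minimal tight $G$ with $a\in\langle C\cup G\rangle$. It contains a block, which is curved. By Lemma 3, on a set of positive measure there is a solution that agrees on $C$ and whose agreement set within $G$ is a proper subset $H$. Minimality of $G$ gives $r\rho(H\cup\{q\}\mid C)>|H|$. Hence

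$$r\rho(G\setminus H\mid C\cup H\cup\{q\})=|G|-r\rho(H\cup\{q\}\mid C)<|G\setminus H|.$$

By (3) and Lemma 1, such a solution can also agree on $q$ only for a null set of features.

*Necessity in (i).* If $\rho(C)<p$, then (ii) shows that some parameter is not identified, even among candidates with positive effects. So let $\rho(C)=p$. Since $C$ is reduced, $C=E$. If the rank modulo $2$ is below $p$, the lattice generated by $\{a_e:e\in B\}$ has finite even index $I$ in $\mathbb Z^p$. We count the complex solutions that have no zero entry and agree on the cells of Phase 1.

Let $\Lambda_j$ be the lattice generated by the vectors of $B$ after $j$ steps of Phase 2, and let $\Sigma_j=\mathbb Z^p\cap\mathbb Q\Lambda_j$. A *stage-$j$ solution* is an $r$-tuple of homomorphisms $\chi_l:\Sigma_j\to\mathbb C^\times$ that are trivial on $\Lambda_0$ and satisfy

$$\sum_l\phi_{el}(\chi_l(a_e)-1)=0$$

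for all cells added so far. There are $[\Sigma_0:\Lambda_0]^r$ solutions at stage $0$.

Let step $j$ add the set $F_j$, with representative $e_j$. Given a solution at stage $j-1$, the new equations are linear in the $r$ unknowns $\chi_l(a_{e_j})$, with matrix $(\phi_{el}\chi_l(a_e-a_{e_j}))_{e,l}$. When the feature matrix of $F_j$ is the identity, they have a unique solution, and it has no zero entry. By Cramer's rule, the same is true for almost every real feature matrix.

This determines each $\chi_l$ on $\Sigma_{j-1}\oplus\mathbb Za_{e_j}$, from which it extends to $\Sigma_j$ in exactly $[\Sigma_j:\Sigma_{j-1}\oplus\mathbb Za_{e_j}]$ ways. By induction and Fubini's theorem, stage $j$ has $[\Sigma_j:\Lambda_j]^r$ solutions for almost every $\phi$.

The last stage thus has $I^r$ solutions, an even number. Complex conjugation pairs the nonreal ones, and $\theta$ is real. So there is a second real solution. $\Box$

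### B.5 Corollaries 2 and 3

**Proof of Corollary 2.** Take $M$ units with the same action sequence, and let $E'$ be their cells. On $E'$ we have $f_{(n,t)}=\beta_n\omega_t$, where $\omega_t$ is the product of the effects. Treating the $\omega_t$ as free parameters can only add solutions. It gives a monomial model whose rank function is that of the graphic matroid of $K_{M,T}$.

By symmetry, a uniform spanning tree of this graph contains each edge with probability $(M+T-1)/(MT)<1/r$. For $A\subsetneq E'$, every spanning tree has at least $\rho(E'\mid A)$ edges outside $A$. Taking expectations gives $r\rho(E'\mid A)<|E'\setminus A|$. By Lemma 2, almost surely every solution agrees on $E'$. Such sets $E'$ cover $E$, so identification is equivalent to (C1).

In the stated design, $M=r^2+1$ and $T\ge r+1$ satisfy the inequality. To check (C1), take ratios of the values $f_e$ within a unit. The first sequence gives $\psi(d,j)/\psi(d,0)$ for $j<T$. The second gives $\psi(d,0)\psi(d',1)/\psi(d',0)$. Together these determine $\psi(d,j)$ for all $d$ and all $j<T$, and then every $\beta_n$. This settles time-bounded levels. For a time-unbounded level,

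$$\gamma_d=\frac{\psi(d,2)-\psi(d,1)}{\psi(d,1)-\psi(d,0)},$$

and $w_{2d}$ and $w_{3d}$ follow.

For the lower bound, a horizon $T\le r$ gives $|E|\le rN<rp$, which violates Corollary 1 at $A=\emptyset$. If $r<T<\bar k$, then $\bar k>3$, so the last parameter of some time-bounded level occurs in no cell. $\Box$

**Proof of Corollary 3.** The $r$ idle cells almost surely determine $\beta$. Suppose that the levels before $d$ have been determined. The next $3r+1$ polynomials are then known nonzero multiples of $w_2\gamma^j+w_3$, for $j=0,\dots,3r$.

The difference of two such sequences is an exponential sum with at most three distinct positive bases. If it has three zeros, it vanishes identically. Since $w_2\ne0$ at the true value, agreement on any three of these cells determines the parameters of $d$.

Suppose instead that a solution agrees on exactly $i\le2$ of them. Solving for $w_3$ when $i=1$, and for $(w_2,w_3)$ when $i=2$, confines the parameters of $d$ to a set of dimension at most $r(3-i)<3r+1-i$. Lemma 1 almost surely excludes such a solution. This completes the induction.

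Now remove the final observation, and let $A$ consist of the cells before the last level. Each $\mathcal F_l(A)$ is a copy of the parameter space of that level. Since any three lags determine its parameters, $\rho(F\mid A)=\min(|F|,3)$ for $F\subseteq E\setminus A$. As $|F|\le3r$, no set is overdetermined.

The functions $\gamma\mapsto\gamma^j$ are linearly independent, so each of the $r$ spans in the definition of linearity is all of $\mathbb R^F$. Since $r\ge2$, no set is linear either. Thus (C2) fails, and so does (a), by Theorem 1. $\Box$
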